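\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\erm}{\operatorname{ERM}}
\newcommand{\evar}{\operatorname{EVaR}}
\newcommand{\Lot}{\operatorname{Lot}}
\newcommand{\ret}{\mathfrak{R}}
\newcommand{\Bell}{\mathcal{B}}
\newcommand{\opt}{^\star}

\title{The Optimal Number of Risk Levels for EVaR\\in Risk-Averse Soft-Robust MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropic value-at-risk (EVaR) of an MDP's return can be maximized by solving entropic risk (ERM) problems at several risk levels. Hau, Petrik, Ghavamzadeh, and Russel showed that $O(R/\delta)$ levels yield a $\delta$-optimal policy, where $R$ is the range of the return. We improve this bound almost quadratically and determine the optimal number of levels, including its leading constant. At confidence $\beta$ and as $\delta\to0$, this number is
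\[
(1+o(1))\,\sqrt{\frac{-\log(1-\beta)\,R}{32\,\delta}}\;\log\frac R\delta .
\]
An explicit grid attains it, and no deterministic adaptive choice of levels does better. In discounted infinite-horizon MDPs, a related grid needs only one Bellman update per level. For every fixed discount factor and confidence, no algorithm of any kind has a smaller exponent than $1/2$ in $1/\delta$ while remaining polynomial in the size of the MDP, unless the Strong Exponential Time Hypothesis fails.
\end{abstract}

\section{Introduction}

When poor outcomes are costly, a policy should be judged by the lower tail of its return and not only by the mean. The entropic value-at-risk (EVaR) \cite{AJ} is an attractive way to do so. It is coherent, and it is a lower bound on both the value-at-risk and the conditional value-at-risk. Unlike these two measures, it can be optimized in a Markov decision process (MDP) without remembering the history.

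The last property underlies the risk-averse soft-robust (RASR) framework of Hau, Petrik, Ghavamzadeh, and Russel \cite{RASR}. EVaR is a supremum of penalized entropic risk measures (ERM) over a scalar risk level $\alpha$, and each ERM problem is a dynamic program. The remaining search over $\alpha$ is not concave. Hau et al.\ search a grid that is uniform in $1/\alpha$ and prove that $O(1/\delta)$ points suffice for accuracy $\delta$. To our knowledge, later work \cite{HPG,Su,Marthe} has not improved this worst-case rate. Our goal is to find the best possible one.

Our first contribution is a grid with $O(\delta^{-1/2}\log(1/\delta))$ points and the same guarantee (Theorem~\ref{thm:grid}). It is never larger than the grid of \cite{RASR}, and it needs no assumption on gaps or on the smallest transition probability. It rests on an observation made in Section~\ref{sec:second}: the first-order condition for the best risk level also limits the curvature of the objective near that level. For infinite horizons, we arrange the levels so that all the ERM problems are solved in one pass. This turns the effective horizon from a multiplicative cost into an additive one (Theorem~\ref{thm:sweep}).

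Our second contribution, in Section~\ref{sec:lower}, is to show that these results are optimal. Among methods that reduce EVaR to ERM problems, the grid has the best exponent, logarithmic factor, and leading constant (Theorem~\ref{thm:oracle}). This statement is unconditional. Under the Strong Exponential Time Hypothesis (SETH), the exponent is also the best possible for algorithms that use the MDP in an arbitrary way (Theorem~\ref{thm:seth}). Section~\ref{sec:related} discusses earlier work and the origins of our techniques.

\section{Preliminaries}\label{sec:prelim}

Consider an MDP with $S$ states, $A$ actions, rewards $r(s,a)$, transition probabilities $p$, initial state $s_0$, and discount factor $\gamma\in(0,1]$. The horizon is $T\in\{2,3,\dots\}\cup\{\infty\}$, with $\gamma<1$ when $T=\infty$. The return of a policy $\pi$ is $\ret^\pi=\sum_{t=0}^{T-1}\gamma^t r(S_t,A_t)$. We write $\Pi_{HR}$ for the history-dependent randomized policies and $\Pi_{MD}$ for the Markov deterministic ones. The rewards lie in an interval of length $\triangle r>0$. Under a deterministic policy the first reward is not random, so the return from any given state lies in an interval of length
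\[
R=\triangle r\sum_{t=1}^{T-1}\gamma^t .
\]
Logarithms are natural unless a base is shown, and $\log_+x=\max\{0,\log x\}$.

\paragraph{Soft-robust MDP}
In the dynamic uncertainty model of RASR, an unobserved transition function is drawn independently at each step. We take these draws to have a common distribution. Given the history and the action, the next state then follows the mean transition function. Every policy therefore has the same return distribution as in the ordinary MDP with that mean (cf.\ \cite[Sections 3 and 4]{RASR}). We let $p$ denote the mean, so all our results cover RASR-EVaR.

\paragraph{Risk measures}
Fix a confidence $\beta\in(0,1)$ and put $L=-\log(1-\beta)$. For a bounded random variable $X$ and $\alpha>0$, let
\[
\erm^\alpha[X]=-\frac1\alpha\log\E[e^{-\alpha X}],\qquad
f_X(\alpha)=\erm^\alpha[X]-\frac L\alpha,\qquad
\evar^\beta[X]=\sup_{\alpha>0}f_X(\alpha).
\]
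We set $\erm^0=\E$ and $\erm^\infty=\operatorname{ess\,inf}$. The supremum above need not be attained. ERM is non-increasing in $\alpha$. If $X$ lies in an interval of length $R$, then Hoeffding's lemma and Jensen's inequality give
\begin{equation}\label{eq:hoeffding}
\E[X]-\alpha R^2/8\;\le\;\erm^\alpha[X]\;\le\;\E[X].
\end{equation}

\paragraph{Dynamic program for ERM}
We use two known facts \cite{CS,RASR,HPG}. First, for each $\alpha\in[0,\infty)$, some policy in $\Pi_{MD}$ maximizes $\erm^\alpha[\ret^\pi]$ over $\Pi_{HR}$. Second, let $T=\infty$, let $v^\pi_\alpha(s)$ be the $\erm^\alpha$ of the return of $\pi$ from $s$, and let $v\opt_\alpha(s)=\max_\pi v^\pi_\alpha(s)$. For a deterministic decision rule $d$, define
\[
(\Bell^d_\alpha v)(s)=\erm^\alpha\big[r(s,d(s))+\gamma v(S')\big],\quad S'\sim p(\cdot\mid s,d(s)),
\qquad \Bell_\alpha v=\max_d\Bell^d_\alpha v .
\]
If $(d,\pi)$ is the policy that uses $d$ once and then follows $\pi\in\Pi_{MD}$, then
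\begin{equation}\label{eq:bellman}
v^{(d,\pi)}_\alpha=\Bell^d_\alpha v^\pi_{\gamma\alpha},\qquad v\opt_\alpha=\Bell_\alpha v\opt_{\gamma\alpha}.
\end{equation}
A \emph{Bellman update} is one application of $\Bell_\alpha$. It takes $O(S^2A)$ operations.

\paragraph{RASR-EVaR}
Exchanging suprema and using the first fact, the optimal value is
\begin{equation}\label{eq:objective}
\rho\opt=\sup_{\pi\in\Pi_{HR}}\evar^\beta[\ret^\pi]=\sup_{\pi\in\Pi_{MD}}\evar^\beta[\ret^\pi]=\sup_{\alpha>0}h(\alpha),
\qquad h(\alpha)=\max_{\pi\in\Pi_{MD}}f_{\ret^\pi}(\alpha).
\end{equation}
A policy is \emph{$\delta$-optimal} if its EVaR is at least $\rho\opt-\delta$. The guarantee that we improve \cite[Section 4]{RASR} obtains such a policy from the ERM problems at the levels
\begin{equation}\label{eq:old}
\alpha_k=\frac{L}{k\delta},\qquad k=0,1,\dots,\Big\lceil\sqrt{L/8}\;\frac{\triangle r}{(1-\gamma)\,\delta}\Big\rceil .
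\end{equation}

\section{Second-Order Analysis of EVaR}\label{sec:second}

In this section, we bound the loss caused by using an inexact risk level for a single random variable. The proofs are in Appendix~\ref{app:second}.

Let $X$ lie in an interval of length $R$, and define
\[
\Lambda(\alpha)=\log\E[e^{-\alpha X}],\qquad D(\alpha)=\alpha\Lambda'(\alpha)-\Lambda(\alpha).
\]
Thus $D(\alpha)$ is the relative entropy of the \emph{tilted} distribution, which has density $e^{-\alpha X-\Lambda(\alpha)}$ with respect to the original one. The next lemma bounds the growth of $D$ in terms of $D$ itself.

\begin{lemma}[Self-Bounding Property]\label{lem:self}
For every $\alpha>0$,
\[
f_X'(\alpha)=\frac{L-D(\alpha)}{\alpha^2},\qquad
0\le D(\alpha)\le\frac{\alpha^2R^2}{8},\qquad
0\le D'(\alpha)\le\Big(\frac2\alpha+R\Big)D(\alpha).
\]
Moreover, $D$ is strictly increasing unless $X$ is almost surely constant, in which case $D\equiv0$.
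\end{lemma}

There are thus two cases. If $D(\alpha\opt)=L$ for some $\alpha\opt$, then $f_X$ increases up to $\alpha\opt$ and decreases after it. Otherwise $f_X$ increases everywhere, and we put $\alpha\opt=\infty$. We call $\alpha\opt$ the \emph{best level} of $X$. In both cases,
\begin{equation}\label{eq:alphamin}
\alpha\opt\ge\sqrt{8L}/R ,
\end{equation}
a bound that also appears in \cite{RASR}.

\begin{theorem}[Discretization Error]\label{thm:cell}
Suppose that $a\le\alpha\opt\le b$, where $0<a<\infty$ and $b\le\infty$, and let $\ell=1/a-1/b$. Then
\begin{equation}\label{eq:first}
\evar^\beta[X]-f_X(a)\le L\ell .
\end{equation}
If $b<\infty$, then also
\begin{equation}\label{eq:second}
\evar^\beta[X]-\max\{f_X(a),f_X(b)\}\le\frac{L\,(2b+Rb^2)\,\ell^2}{8}.
\end{equation}
\end{theorem}

The grid \eqref{eq:old} comes from the first-order bound \eqref{eq:first}. The new ingredient is \eqref{eq:second}. Its coefficient grows like $b^2$, whereas a Taylor expansion with the usual variance bound $R^2/4$ would give $b^3$.

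\section{Algorithms for Optimizing RASR-EVaR}\label{sec:alg}

We now turn Theorem~\ref{thm:cell} into algorithms. The function $h$ need not be smooth, but this causes no difficulty because the theorem can be applied to each policy separately. The proofs are in Appendix~\ref{app:alg}.

\subsection{An Optimal Grid of Risk Levels}

Algorithm~\ref{alg:grid} works with the dimensionless variable $z=1/(R\alpha)$. Each step is the longer of those permitted by \eqref{eq:first} and \eqref{eq:second}.

\begin{algorithm}[ht]
\KwIn{Confidence $\beta$, accuracy $\delta\in(0,R]$}
Let $\varepsilon=\delta/(LR)$, $z_0=0$, and $z_{k+1}=z_k+\max\big\{\varepsilon,\;z_k\sqrt{8\varepsilon/(1+2z_k)}\big\}$\;
Let $K$ be the first index with $z_K\ge1/\sqrt{8L}$\;
\For{$k=1,\dots,K$}{
Solve the ERM problem at level $\alpha_k=1/(Rz_k)$ to obtain $\pi^k\in\Pi_{MD}$ and $h(\alpha_k)$\;}
\Return{$\pi^k$ for an index $k$ that maximizes $h(\alpha_k)$}
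\caption{RASR-EVaR with a second-order grid}\label{alg:grid}
\end{algorithm}

\begin{theorem}\label{thm:grid}
For any finite or infinite horizon, Algorithm~\ref{alg:grid} returns a $\delta$-optimal policy. The number of ERM problems that it solves satisfies
\begin{equation}\label{eq:K}
K\le2+\bigg(\sqrt{\frac{LR}{8\delta}}+\frac12\bigg)\bigg(\frac12\log\frac R\delta+1+\Big(\frac8L\Big)^{1/4}\bigg),
\end{equation}
and also $K\le\lceil\sqrt{L/8}\,R/\delta\rceil$.
\end{theorem}

The last bound shows that the new grid is never larger than \eqref{eq:old}. Table~\ref{tab:sizes} compares the two guarantees at $\beta=0.99$, the main confidence used in the experiments of \cite{RASR}.

\begin{table}[ht]
\centering
\begin{tabular}{l|rrr}
\toprule
$\delta/R$ & $10^{-3}$ & $10^{-4}$ & $10^{-6}$\\
\midrule
Uniform grid, $\lceil\sqrt{L/8}\,R/\delta\rceil$ & 759 & 7{,}588 & 758{,}714\\
Algorithm~\ref{alg:grid}, upper bound \eqref{eq:K} & 139 & 517 & 6{,}877\\
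\bottomrule
\end{tabular}
\caption{Numbers of risk levels for $\beta=0.99$, evaluated from the formulas.}\label{tab:sizes}
\end{table}

\subsection{One Bellman Update per Level}

For $T<\infty$, Algorithm~\ref{alg:grid} takes $KT$ Bellman updates. For $T=\infty$, approximating each ERM problem separately as in \cite{RASR} takes about $1/(1-\gamma)$ updates per level, up to logarithms. Hau et al.\ point out that one such run also visits the levels $\gamma\alpha,\gamma^2\alpha,\dots$. They use these levels in their experiments and leave the analysis open. Algorithm~\ref{alg:sweep} interleaves $m$ such sequences. The result is a geometric grid that is fine enough for \eqref{eq:second} and is mapped into itself by $\alpha\mapsto\gamma\alpha$.

\begin{algorithm}[ht]
\KwIn{Confidence $\beta$, accuracy $\delta\in(0,R]$}
Let $\delta'=\delta/3$, \ $\eta=\sqrt{8\delta'/((L+\sqrt L)R)}$, \ $m=\lceil\log(1/\gamma)/\log(1+\eta)\rceil$\;
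Let $\alpha_k=(L/\delta')\gamma^{k/m}$ for $k\ge0$, and let $N$ be the first index with $\alpha_N\le8\delta'/R^2$\;
Compute the optimal risk-neutral value $v^\infty$ and an optimal stationary rule $d^\infty$\;
Define $v^k=v^\infty$ and $d^k=d^\infty$ for all $k\ge N$\;
\For{$k=N-1,\dots,0$}{$v^k\gets\Bell_{\alpha_k}v^{k+m}$, and let $d^k$ attain the maximum\;}
\Return{$v^k$ and $\pi^k=(d^k,d^{k+m},d^{k+2m},\dots)$ for $k=0,\dots,N$}
\caption{Single-pass value iteration for infinite-horizon RASR-EVaR}\label{alg:sweep}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
Let $T=\infty$. Algorithm~\ref{alg:sweep} solves one risk-neutral MDP and performs
\[
N\le1+\Bigg(\sqrt{\frac{3(L+\sqrt L)R}{8\delta}}+\frac1{1-\gamma}\Bigg)\log_+\frac{9LR^2}{8\delta^2}
\]
Bellman updates. For every $\beta'\in(0,\beta]$, if $k\in\{0,\dots,N\}$ maximizes the score $v^k(s_0)+\alpha_k^{-1}\log(1-\beta')$, then $\pi^k$ is $\delta$-optimal for $\evar^{\beta'}$. This remains true when each action value and each score is computed with an error of at most $(1-\gamma)\delta/12$.
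\end{theorem}

For fixed $\beta$ and up to logarithms, the number of Bellman updates thus falls from
\[
\frac R\delta\cdot\frac1{1-\gamma}\qquad\text{to}\qquad\sqrt{\frac R\delta}+\frac1{1-\gamma},
\]
and the same pass serves all smaller confidences. The tolerance to rounding also gives a bound in the Turing model. Fix rational $\beta$ and $\gamma$, and let $|\mathcal M|$ be the encoding length of a rational MDP with rewards in $[-1,1]$. Then a $\delta$-optimal policy, and a number within $\delta$ of $\rho\opt$, can be computed in time
\begin{equation}\label{eq:time}
\operatorname{poly}\big(|\mathcal M|,\log(1/\delta)\big)\cdot\delta^{-1/2}.
\end{equation}

\section{Lower Bounds for RASR-EVaR}\label{sec:lower}

In this section, we show that the rates of Section~\ref{sec:alg} cannot be improved. The hard instances have no model uncertainty. The proofs are in Appendix~\ref{app:lower}.

\subsection{Number of Risk Levels}

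One might hope to save work by choosing each level in the light of earlier solutions, for instance by branch and bound. To cover such methods, fix $\beta$, $\gamma$, $T$, and $\triangle r$. An \emph{ERM-query algorithm} is given $\delta$ and the states, actions, and rewards of an MDP. It learns about the transitions only through queries. A query is a level $\alpha\in[0,\infty]$. The answer is some policy that maximizes $\erm^\alpha[\ret^\pi]$ from $s_0$, together with the entire distribution of its return. Each level at which the problem is solved counts as one query. The algorithm may output any policy in $\Pi_{HR}$.

Let $K\opt(\delta)$ be the least worst-case number of queries of a deterministic adaptive algorithm that always outputs a $\delta$-optimal policy.

\begin{theorem}\label{thm:oracle}
As $\delta\to0$,
\[
K\opt(\delta)=(1+o(1))\,\sqrt{\frac{LR}{32\,\delta}}\;\log\frac R\delta .
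\]
A randomized algorithm with failure probability at most $\phi<1/2$ needs at least $(1-2\phi-o(1))K\opt(\delta)$ queries in the worst case. Both lower bounds hold for MDPs with a single decision between two actions.
\end{theorem}

The proof hides an action that fails only with a tiny probability. This action is ERM-optimal only when $\log\alpha$ lies in a window of width about $\sqrt{8\delta/(LR)}$. The window can be placed almost anywhere in an interval of length $\frac12\log(R/\delta)$, and the ratio of these two lengths is the bound in the theorem.

\subsection{Running Time}

Theorem~\ref{thm:oracle} says nothing about algorithms that read the transition probabilities. For these we assume SETH \cite{IP}. We need only the following consequence of it: there is no $\sigma>0$ for which satisfiability of CNF formulas with $n$ variables and $C$ clauses can be decided in time $2^{(1-\sigma)n}\operatorname{poly}(n,C)$.

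\begin{theorem}\label{thm:seth}
Assume SETH. Fix rational $\beta,\gamma\in(0,1)$ and $\sigma\in(0,1/2)$, and let $T=\infty$. No algorithm that is given a rational MDP $\mathcal M$ with rewards in $[-1,1]$ and an accuracy $\delta\in(0,1)$ can, in time
\[
\operatorname{poly}\big(|\mathcal M|,\log(1/\delta)\big)\cdot\delta^{-(1/2-\sigma)},
\]
compute a number within $\delta$ of $\rho\opt$. The same holds for computing a $\delta$-optimal policy in $\Pi_{MD}$, in any format from which its decisions can be read in polynomial time.
\end{theorem}

Together with \eqref{eq:time}, this identifies $1/2$ as the optimal exponent under SETH. The proof uses returns that take only three values. For such returns, the boundary between positive and negative EVaR is an arc of a parabola in the probability simplex. A small MDP can produce about $\delta^{-1/2}$ distributions close to this arc, and we use them to represent truth assignments.

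\section{Related Work}\label{sec:related}

Discounted MDPs with exponential utility were studied by Jaquette \cite{Jaquette} and by Chung and Sobel \cite{CS}, whose work contains the recursion with a shrinking risk level. The closest work to ours is \cite{RASR}. From it we take the reduction \eqref{eq:objective}, the search over a grid, the bounds \eqref{eq:alphamin} and \eqref{eq:first}, the risk-neutral tail policy, and the idea of reusing intermediate levels. The follow-up \cite{HPG} and its extension to the total-reward criterion \cite{Su} keep the uniform spacing in $1/\alpha$. Marthe et al.\ \cite{Marthe} instead track the levels at which the ERM-optimal policy changes. The cost of their method depends on the number of these breakpoints and on action gaps, whereas our bounds are uniform over instances. Hau et al.\ \cite{HDGP} show that another proposed approach, which adds the confidence to the state, does not optimize EVaR correctly.

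Grids of size $O(\delta^{-1/2})$ are known for the solution paths of parameterized convex problems; see Giesen et al.\ \cite{Giesen} and Ndiaye et al.\ \cite{Ndiaye}. Their constants depend on the parameter range and on the regularity of the problem. For EVaR the relevant range grows as $\delta$ shrinks, and the curvature is unbounded, so these constants determine the rate. The inequality $|\Lambda'''|\le R\Lambda''$ behind Lemma~\ref{lem:self} is the generalized self-concordance of Bach \cite{Bach}, a notion that is also used in \cite{Ndiaye}.

Hiding a bump in one of many disjoint windows is a classical way to prove oracle lower bounds \cite{NY}. The work in Theorem~\ref{thm:oracle} is to realize the narrowest possible bumps as returns. Theorem~\ref{thm:seth} draws on two further ideas. Matsui \cite{Matsui} showed that a single concave square can encode a combinatorial problem. Ben-Tal and Nemirovski \cite{BN} and Yarotsky \cite{Yarotsky} approximated circles and parabolas with exponential accuracy by repeated folding. Our construction performs such a folding using only the choices and averages available in an MDP.

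\section{Conclusion and Future Work}

We determined, including the leading constant, how many ERM problems are needed to optimize EVaR in an MDP. We also gave an infinite-horizon algorithm whose exponent $1/2$ in $1/\delta$ is optimal under SETH. These are worst-case results, and we have not evaluated the algorithms empirically.

Our upper bounds use the boundedness of the return, so extending them to the total-reward criterion requires a substitute for Lemma~\ref{lem:self}. It would also be useful to identify classes of MDPs on which adaptive levels are provably better than a fixed grid.

\begin{thebibliography}{99}\small
\bibitem{AJ} A.~Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. \emph{Journal of Optimization Theory and Applications}, 2012.
\bibitem{Bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 2010.
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 2001.
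\bibitem{CS} K.-J.~Chung and M.~J.~Sobel. Discounted MDP's: Distribution functions and exponential utility maximization. \emph{SIAM Journal on Control and Optimization}, 1987.
\bibitem{Giesen} J.~Giesen, J.~K.~Mueller, S.~Laue, and S.~Swiercy. Approximating concavely parameterized optimization problems. In \emph{NIPS}, 2012.
\bibitem{HDGP} J.~L.~Hau, E.~Delage, M.~Ghavamzadeh, and M.~Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. In \emph{NeurIPS}, 2023.
\bibitem{HPG} J.~L.~Hau, M.~Petrik, and M.~Ghavamzadeh. Entropic risk optimization in discounted MDPs. In \emph{AISTATS}, PMLR 206:47--76, 2023.
\bibitem{RASR} J.~L.~Hau, M.~Petrik, M.~Ghavamzadeh, and R.~Russel. RASR: Risk-averse soft-robust MDPs with EVaR and entropic risk. arXiv:2209.04067, 2022.
\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 2001.
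\bibitem{Jaquette} S.~C.~Jaquette. A utility criterion for Markov decision processes. \emph{Management Science}, 1976.
\bibitem{Marthe} A.~Marthe, S.~Bounan, A.~Garivier, and C.~Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.
\bibitem{Matsui} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{Journal of Global Optimization}, 1996.
\bibitem{Ndiaye} E.~Ndiaye, T.~Le, O.~Fercoq, J.~Salmon, and I.~Takeuchi. Safe grid search with optimal complexity. In \emph{ICML}, 2019.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Su} X.~Su, M.~Petrik, and J.~Grand-Cl\'ement. Risk-averse total-reward MDPs with ERM and EVaR. In \emph{AAAI}, 2025.
\bibitem{Yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 2017.
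\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:second}}\label{app:second}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Differentiating $f_X(\alpha)=-(\Lambda(\alpha)+L)/\alpha$ gives the first identity. Under the tilted distribution, $X$ has mean $-\Lambda'$, variance $\Lambda''$, and third central moment $-\Lambda'''$. Since $X$ lies in an interval of length $R$,
\begin{equation}\label{eq:concordance}
0\le\Lambda''\le R^2/4,\qquad|\Lambda'''|\le R\Lambda''.
\end{equation}
Also $\Lambda''>0$ unless $X$ is almost surely constant. We have $D(0)=0$ and $D'(\alpha)=\alpha\Lambda''(\alpha)$. This proves the claims about monotonicity and gives
\[
D(\alpha)=\alpha^2G(\alpha),\qquad G(\alpha)=\int_0^1t\,\Lambda''(t\alpha)\,dt .
\]
By \eqref{eq:concordance}, $0\le G\le R^2/8$ and $G'(\alpha)=\int_0^1t^2\Lambda'''(t\alpha)\,dt\le RG(\alpha)$. Hence $D'=2\alpha G+\alpha^2G'\le(2/\alpha+R)D$.
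\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cell}]
Integrating $f_X'(\alpha)\le L/\alpha^2$ from $a$ to $\alpha\opt$ gives \eqref{eq:first}.

For \eqref{eq:second}, we may assume that $a<\alpha\opt<b$, since otherwise the left side is zero. Then $X$ is not constant, $D>0$ on $(0,\infty)$, and $D(\alpha\opt)=L$. Put
\[
\zeta\opt=1/\alpha\opt,\qquad F(\zeta)=f_X(1/\zeta),\qquad\kappa=2b+Rb^2 .
\]
By Lemma~\ref{lem:self}, for $\zeta\in[1/b,1/a]$,
\[
F'(\zeta)=D(1/\zeta)-L,\qquad-\kappa\le\frac{d}{d\zeta}\log D(1/\zeta)\le0 .
\]
Thus $D(1/\zeta)$ is at most $Le^{\kappa(\zeta\opt-\zeta)}$ when $\zeta\le\zeta\opt$, and at least this quantity when $\zeta\ge\zeta\opt$. On either side of $\zeta\opt$, integration gives
\begin{equation}\label{eq:phi}
F(\zeta\opt)-F(\zeta)\le\frac L\kappa\,\psi\big(\kappa(\zeta\opt-\zeta)\big),\qquad\psi(t)=e^t-1-t .
\end{equation}
Let $t_1=\kappa(\zeta\opt-1/a)<0$ and $t_2=\kappa(\zeta\opt-1/b)>0$, so that $t_2-t_1=\kappa\ell$. There is a random variable $Z\in\{t_1,t_2\}$ with $\E[e^Z]=1$. Hoeffding's lemma gives $0=\log\E[e^Z]\le\E[Z]+\kappa^2\ell^2/8$. Therefore
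\[
\min\{\psi(t_1),\psi(t_2)\}\le\E[\psi(Z)]=-\E[Z]\le\kappa^2\ell^2/8 .
\]
Applying \eqref{eq:phi} at the endpoint that attains this minimum proves \eqref{eq:second}.
\end{proof}

\section{Proofs of Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
\emph{Accuracy.} Fix $\pi\in\Pi_{MD}$, and let $\alpha\opt$ be the best level of $X=\ret^\pi$. By \eqref{eq:alphamin}, $1/(R\alpha\opt)\in[z_k,z_{k+1}]$ for some $0\le k<K$. We apply Theorem~\ref{thm:cell} with $a=\alpha_{k+1}$ and $b=\alpha_k$, where $\alpha_0=\infty$. Then $\ell=R(z_{k+1}-z_k)$.

If $z_{k+1}-z_k=\varepsilon$, the bound \eqref{eq:first} equals $LR\varepsilon=\delta$. Otherwise $k\ge1$, and the bound \eqref{eq:second} equals
\[
\frac L8\cdot\frac{1+2z_k}{Rz_k^2}\cdot\frac{8\varepsilon R^2z_k^2}{1+2z_k}=\delta .
\]
In both cases,
\[
\evar^\beta[\ret^\pi]\le\max_{1\le k\le K}f_X(\alpha_k)+\delta\le\max_{1\le k\le K}h(\alpha_k)+\delta .
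\]
By \eqref{eq:objective}, the right side also bounds $\rho\opt$. Since $\evar^\beta[\ret^{\pi^k}]\ge h(\alpha_k)$ for each $k$, the returned policy is $\delta$-optimal.

\emph{Size.} The number $K$ counts the indices $k\ge0$ with $z_k<z_+:=1/\sqrt{8L}$. Since $z_k\ge k\varepsilon$, we get $K\le\lceil z_+/\varepsilon\rceil=\lceil\sqrt{L/8}\,R/\delta\rceil$.

To prove \eqref{eq:K}, let $\eta=\sqrt{8\varepsilon}$ and $z_-=\varepsilon/\eta$, so that $z_+/z_-=\sqrt{R/\delta}\ge1$. At most $1+1/\eta$ indices have $z_k<z_-$. For the remaining indices, consider
\[
\Phi(z)=\log z+\sqrt{8z},\qquad\Phi'(z)=\frac{1+\sqrt{2z}}{z}.
\]
Let $c=\sqrt{1+2z_k}\ge1$. Then $z_{k+1}\ge z_k(1+\eta/c)$, and $\Phi'(z)\ge c/z$ for $z\ge z_k$. By Bernoulli's inequality,
\[
\Phi(z_{k+1})-\Phi(z_k)\ge c\log(1+\eta/c)\ge\log(1+\eta).
\]
We also use the elementary inequality
\begin{equation}\label{eq:log}
\frac1{\log(1+x)}\le\frac1x+\frac12\qquad(x>0).
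\end{equation}
It follows that at most $1+(1/\eta+1/2)(\Phi(z_+)-\Phi(z_-))$ indices have $z_-\le z_k<z_+$. Finally, $\Phi(z_+)-\Phi(z_-)\le\frac12\log(R/\delta)+(8/L)^{1/4}$ and $1/\eta=\sqrt{LR/(8\delta)}$. Adding the two counts gives \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
We use the notation of Algorithm~\ref{alg:sweep}. By definition,
\[
N\le1+\frac m{\log(1/\gamma)}\log_+\frac{LR^2}{8\delta'^2}.
\]
Two applications of \eqref{eq:log} give
\[
\frac m{\log(1/\gamma)}\le\frac1{\log(1+\eta)}+\frac1{\log(1/\gamma)}\le\frac1\eta+\frac12+\frac\gamma{1-\gamma}+\frac12=\frac1\eta+\frac1{1-\gamma},
\]
which proves the bound on $N$. For the rest of the proof, let $L'=-\log(1-\beta')\le L$, and define $f_X$, $h$, $\rho\opt$, and best levels with $L'$ in place of $L$.

\emph{Step 1: the grid.} We claim that
\begin{equation}\label{eq:geo}
\rho\opt\le\max_{0\le k\le N}h(\alpha_k)+\delta'.
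\end{equation}
Let $X=\ret^\pi$, with $\pi\in\Pi_{MD}$, have best level $\alpha\opt$. It suffices to find $k\le N$ with $\evar^{\beta'}[X]-f_X(\alpha_k)\le\delta'$. There are three cases.
\begin{itemize}
\item If $\alpha\opt\ge\alpha_0$, then \eqref{eq:first} bounds the loss at $\alpha_0$ by $L'/\alpha_0\le\delta'$.
\item If $\alpha\opt\le\alpha_N$, then \eqref{eq:hoeffding} gives $f_X(\alpha_N)\ge\E[X]-\delta'-L'/\alpha\opt\ge f_X(\alpha\opt)-\delta'$.
\item Otherwise $a=\alpha_{k+1}\le\alpha\opt\le\alpha_k=b$ for some $k<N$. Here $b/a=\gamma^{-1/m}\le1+\eta$, so $\ell\le\eta/b$. Also $b\ge\sqrt{8L'}/R$ by \eqref{eq:alphamin}. The bound \eqref{eq:second} is therefore at most
\[
L'\Big(\frac2b+R\Big)\frac{\eta^2}8\le\big(\sqrt{L'/2}+L'\big)\frac{R\eta^2}8\le\delta'.
\]
\end{itemize}

\emph{Step 2: the value functions.} Let $\omega=\delta/12$, so that the permitted error is $(1-\gamma)\omega$. For $k<N$, the number $v^k(s)$ is the largest computed action value and $d^k(s)$ attains it. Hence
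\begin{equation}\label{eq:inexact}
\Bell_{\alpha_k}v^{k+m}-(1-\gamma)\omega\;\le\;v^k\;\le\;\Bell^{d^k}_{\alpha_k}v^{k+m}+(1-\gamma)\omega .
\end{equation}
We claim that, for all $k\ge0$,
\begin{equation}\label{eq:sandwich}
v\opt_{\alpha_k}-\omega\;\le\;v^k\;\le\;v^{\pi^k}_{\alpha_k}+\delta'+\omega .
\end{equation}
For $k\ge N$ this follows from \eqref{eq:hoeffding}, because $\pi^k$ is risk-neutral optimal and $\alpha_kR^2/8\le\delta'$. For $k<N$, assume \eqref{eq:sandwich} at $k+m$. The operators $\Bell_\alpha$ and $\Bell_\alpha^d$ are monotone, and adding a constant $c$ to their argument adds $\gamma c$ to their value. Moreover, $\alpha_{k+m}=\gamma\alpha_k$ and $\pi^k=(d^k,\pi^{k+m})$. Substituting the hypothesis into \eqref{eq:inexact} and using \eqref{eq:bellman} gives \eqref{eq:sandwich} at $k$.

\emph{Step 3: the selection.} Write $u_k=v^k(s_0)-L'/\alpha_k$ for the score. The selected index $j$ satisfies $u_j\ge\max_ku_k-2\omega$. By \eqref{eq:sandwich} and \eqref{eq:geo},
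\[
\evar^{\beta'}[\ret^{\pi^j}]\ge u_j-\delta'-\omega\ge\max_{0\le k\le N}h(\alpha_k)-\delta'-4\omega\ge\rho\opt-2\delta'-4\omega=\rho\opt-\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:time}]
Take $\triangle r=2$, so that $R$ is a constant, and assume without loss of generality that $\delta\le R$. The risk-neutral MDP is solved exactly by linear programming. The accuracy proof uses only $\gamma^{-1/m}\le1+\eta$ and $\alpha_N\le8\delta'/R^2$, so $m$ and $N$ may each be overestimated by one.

To compute an action value at level $\alpha$, let $\underline v$ be the minimum of $v$ on the support of $p(\cdot\mid s,a)$, and evaluate
\[
r(s,a)+\gamma\underline v-\frac1\alpha\log\sum_{s'}p(s'\mid s,a)\,e^{-\alpha\gamma(v(s')-\underline v)},
\]
where the sum is over that support. The sum lies between the smallest positive transition probability and $1$. Both $\alpha$ and $1/\alpha$ are $O(1/\delta)$. The required precision is therefore reached in time polynomial in $|\mathcal M|$ and $\log(1/\delta)$, and there are $O(\delta^{-1/2}\log(2/\delta))$ updates. Finally, the last display of the preceding proof gives $\rho\opt-7\delta/12\le u_j\le\rho\opt+5\delta/12$. The computed score is thus within $\delta$ of $\rho\opt$.
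\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Algorithm~\ref{alg:grid} is an ERM-query algorithm, so the upper bound follows from \eqref{eq:K}.

For the lower bound, rescale the rewards and $\delta$ so that $R=1$. This only rescales the risk levels. Our MDPs have zero reward in $s_0$ and two actions $a_1,a_2$, each of which leads to a random absorbing state. An absorbing state with reward $x\triangle r$ yields the return $x$. Each action can therefore produce any finitely supported return in $[0,1]$.

Fix $\theta\in(0,1/4)$ and put $c=1-\theta$. All asymptotics below are for $\delta\to0$ with $\theta$ and $\beta$ fixed. They are uniform in a parameter
\[
\tau\in[\delta^{-\theta},\,\delta^{\theta-1/2}].
\]

\emph{Step 1: a reference return.} Let $Y$ equal $c$ with probability $1-\beta$, and $1$ otherwise. Then
\[
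f_Y(\alpha)=c-\frac1\alpha\log\big(1+(e^L-1)e^{-\theta\alpha}\big).
\]
Hence $\evar^\beta[Y]=c$, and $f_Y(\alpha)=c-o(\delta)$ uniformly for $\alpha\ge\bar\alpha:=\delta^{-\theta/2}$.

\emph{Step 2: a better return with best level $\tau$.} For $q\in[0,1)$, let $y=(c+(1+\theta)\delta)/(1-q)$. Let $X_\tau$ equal $0$ with probability $q/(q+(1-q)e^{\tau y})$, and $y$ otherwise. Its tilted distribution at level $\tau$ gives mass $q$ to $0$, and direct substitution gives
\[
D(\tau)=\tau qy+\log(1-q+qe^{-\tau y}).
\]
This expression is continuous in $q$ and vanishes at $q=0$. At $q=2L/(c\tau)$ it is at least $2L+\log(1-q)$, which exceeds $L$ for small $\delta$. We fix $q\in(0,2L/(c\tau))$ with $D(\tau)=L$.

Then $y=c+O(\delta^\theta)$, so $y<1$ for small $\delta$, and $\tau qy=L+o(1)$. The best level of $X_\tau$ is $\tau$, and
\[
\evar^\beta[X_\tau]=f_{X_\tau}(\tau)=-\Lambda'(\tau)=(1-q)y=c+(1+\theta)\delta .
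\]
The tilted variance is $\Lambda''(\tau)=q(1-q)y^2=(1+o(1))Lc/\tau$.

\emph{Step 3: $X_\tau$ is visible only in a narrow window.} Let
\[
w=\sqrt{\frac{2(1+2\theta)\delta}{Lc}},\qquad W_\tau=(\tau e^{-w},\tau e^{w}).
\]
We claim that, for small $\delta$,
\begin{equation}\label{eq:hidden}
\erm^\alpha[X_\tau]<\erm^\alpha[Y]\qquad\text{for all }\alpha\in[0,\infty]\setminus W_\tau .
\end{equation}
For $s\in W_\tau$ we have $|s-\tau|=O(\tau w)=O(\delta^\theta)$. By \eqref{eq:concordance}, $\log\Lambda''$ is $1$-Lipschitz. Thus $D'(s)=s\Lambda''(s)=(1+o(1))Lc$ uniformly on $W_\tau$, and Lemma~\ref{lem:self} gives
\[
f_{X_\tau}(\tau)-f_{X_\tau}(\tau e^{\pm w})=\int_\tau^{\tau e^{\pm w}}\frac{D(s)-L}{s^2}\,ds=(1+o(1))\frac{Lc\,w^2}2=(1+2\theta+o(1))\delta .
\]
Since $f_{X_\tau}$ is unimodal, it is at most $c-\theta\delta+o(\delta)$ outside $W_\tau$. With Step 1, this proves \eqref{eq:hidden} for finite $\alpha\ge\bar\alpha$. For $\alpha\le\bar\alpha$, monotonicity of ERM gives
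\[
\erm^\alpha[Y]\ge f_Y(\bar\alpha)+L/\bar\alpha=c+L\delta^{\theta/2}-o(\delta)>y\ge\erm^\alpha[X_\tau].
\]
For $\alpha=\infty$, the two sides of \eqref{eq:hidden} are $0$ and $c$.

\emph{Step 4: indistinguishable instances.} Let $\tau_j=\delta^{-\theta}e^{2jw}$ for $j=1,\dots,J$, where
\[
J=\Big\lfloor\frac{(1/2-2\theta)\log(1/\delta)}{2w}\Big\rfloor=(1+o(1))(1-4\theta)\sqrt{\frac{1-\theta}{1+2\theta}}\;\sqrt{\frac L{32\delta}}\,\log\frac1\delta .
\]
These levels lie in the permitted range, and their windows are disjoint. We define MDPs $\mathcal M_0,\dots,\mathcal M_J$. In each of them, $a_1$ yields $Y$. Action $a_2$ yields $0$ in $\mathcal M_0$ and $X_{\tau_j}$ in $\mathcal M_j$. Every MDP contains all the absorbing states used by any of them, so the states, actions, and rewards are the same throughout.

We answer a query with the policy ``always $a_1$'' whenever that policy is optimal. By \eqref{eq:hidden}, $\mathcal M_0$ and $\mathcal M_j$ then give the same answer to every query outside $W_{\tau_j}$.

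No policy is $\delta$-optimal in both $\mathcal M_0$ and $\mathcal M_j$. To see this, let $\lambda$ be the probability that the policy starts with $a_2$. EVaR is convex in the distribution of its argument, because it is a supremum of convex functions of the linear functionals $\E[e^{-\alpha X}]$. In $\mathcal M_0$, the policy's EVaR is thus at most $(1-\lambda)c$, and $\delta$-optimality requires $\lambda\le\delta/c$. In $\mathcal M_j$, it is at most $c+\lambda(1+\theta)\delta$, and $\delta$-optimality requires $\lambda\ge\theta/(1+\theta)$. These conditions are incompatible for small $\delta$.

Now consider an algorithm that makes at most $K$ queries and fails with probability at most $\phi$. When it runs on $\mathcal M_0$, some window $W_{\tau_j}$ is queried with probability at most $K/J$. With probability at least $1-\phi-K/J$, it avoids this window and succeeds on $\mathcal M_0$. With the same random choices it gives the same output on $\mathcal M_j$, where that output fails. Hence $1-\phi-K/J\le\phi$, that is, $K\ge(1-2\phi)J$. Letting $\delta\to0$ and then $\theta\to0$ proves the theorem. The deterministic case is $\phi=0$.\qed

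\subsection{Proof of Theorem~\ref{thm:seth}}

We first describe the three-valued returns. Put $\kappa=(1-\beta)/4$, and let $g\in(0,1]$ be a number chosen below. For $(x,y)\in[0,1]\times[-\frac12,1]$, let $\Lot(x,y)$ be the distribution on $\{-1,0,1\}$ that gives the following masses to $-1$ and $1$:
\[
p_-=\frac{\beta\kappa^2}4\Big(1+2x+y-\frac g2\Big),\qquad p_+=p_-+\beta(1+\kappa+\kappa x).
\]
These are non-negative, and $p_-+p_+\le\beta(1+2\kappa+2\kappa^2)\le\beta(2-\beta)\le1$. The map $\Lot$ is affine, so mixing such lotteries averages their parameters.

\begin{lemma}\label{lem:parabola}
Let $\xi\sim\Lot(x,y)$. If $y\ge x^2+g$, then $\evar^\beta[\xi]\le0$. If $y=x^2$, then $\evar^\beta[\xi]\ge\beta\kappa g/80$.
\end{lemma}

\begin{proof}
Let $w=1+\kappa+\kappa x$ and $\chi=\kappa^2(y-x^2-g/2)$. Then $p_+-p_-=\beta w$ and $2(p_++p_-)=\beta(1+w^2+\chi)$. As $\alpha$ ranges over $(0,\infty)$, the variable $u=\coth(\alpha/2)$ ranges over $(1,\infty)$. We have $\cosh\alpha-1=2/(u^2-1)$ and $\sinh\alpha=2u/(u^2-1)$. Hence
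\[
\E[e^{-\alpha\xi}]=1+(p_++p_-)(\cosh\alpha-1)-(p_+-p_-)\sinh\alpha=1-\beta+\beta\,\frac{(u-w)^2+\chi}{u^2-1}.
\]
Recall that $f_\xi(\alpha)=-\alpha^{-1}\log\big(\E[e^{-\alpha\xi}]/(1-\beta)\big)$. If $y\ge x^2+g$, then $\chi>0$, and so $f_\xi<0$ everywhere.

If $y=x^2$, choose $u=w\in[1+\kappa,1+2\kappa]$. Then $\alpha=\log(1+2/(w-1))\le2/\kappa$ and $w^2-1\le5\kappa$. Using $1-\beta=4\kappa$ and $\chi=-\kappa^2g/2$, we get $\E[e^{-\alpha\xi}]/(1-\beta)\le1-\beta g/40$. Therefore $f_\xi(\alpha)\ge\beta\kappa g/80$.
\end{proof}

\paragraph{Parameters}
Fix an integer $b\ge\log_2(64/\gamma)/(2\sigma)$. Take a CNF formula with $n$ variables and $C\ge1$ non-empty clauses. After adding fewer than $b$ unused variables, we can split the variables into $H=n/b$ blocks of size $b$. Let
\[
B=2^{b+1}+2,\qquad g=(2B)^{-2H}C^{-2},\qquad c_k=2^{-H}(2B^2)^{-k}\quad(0\le k\le H).
\]
We identify the $2^b$ even numbers $2,4,\dots,B-2$ with the truth assignments of a block.

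\paragraph{The ladder}
A \emph{ladder} has states $(k,j)$ for $0\le k\le H$ and $j\in\{0,1\}$. Every run through it ends by drawing one lottery. State $(0,j)$ draws $\Lot(j,c_0j)$. For $k\ge1$, the actions in $(k,j)$ are the integers $i\in\{1,\dots,B-1\}$ with $i\equiv j\pmod2$. Action $i$
\begin{itemize}
\item moves to $(k-1,0)$ with probability $(B-i)/(2B)$;
\item moves to $(k-1,1)$ with probability $i/(2B)$;
\item draws $\Lot\big(0,-2c_k\,i(B-i)\big)$ with probability $1/2$.
\end{itemize}
The last lottery is well defined because $2c_ki(B-i)\le c_{k-1}/4\le1/2$.

\begin{lemma}\label{lem:ladder}
Fix one action in each state of a ladder, and let $i_k$ be the action in $(k,0)$. There are integers $I$ and $E\ge0$ such that the outcome from $(H,0)$ has distribution
\[
\Lot\big((2B)^{-H}I,\;(2B)^{-2H}(I^2+E)\big).
\]
They have the following properties.
\begin{enumerate}
\item[(a)] If $E=0$, then $I$ determines $i_1,\dots,i_H$.
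\item[(b)] If the action in $(k,1)$ is $i_k+1$ for every $k\ge1$, then $E=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction that the outcome from $(k,j)$ has distribution
\[
\Lot\big((2B)^{-k}I_{k,j},\;c_k(I_{k,j}^2+E_{k,j})\big)
\]
for integers $I_{k,j}\equiv j\pmod2$ and $E_{k,j}\ge0$. For $k=0$, take $I_{0,j}=j$ and $E_{0,j}=0$.

For $k\ge1$, let $i$ be the action in $(k,j)$. Write $I',E'$ for the numbers of $(k-1,0)$, and $I'',E''$ for those of $(k-1,1)$. We average the parameters of the three branches, using $c_{k-1}/(2B)=Bc_k$ and the identity
\[
B\big((B-i)I'^2+iI''^2\big)=\big((B-i)I'+iI''\big)^2+i(B-i)(I'-I'')^2 .
\]
This gives the claimed form with
\begin{align*}
I_{k,j}&=(B-i)I'+iI''=BI'+i(I''-I'),\\
E_{k,j}&=i(B-i)\big((I'-I'')^2-1\big)+B\big((B-i)E'+iE''\big).
\end{align*}
Since $I'$ is even and $I''$ is odd, we get $I_{k,j}\equiv i\equiv j\pmod2$ and $E_{k,j}\ge0$. This completes the induction. As $c_H=(2B)^{-2H}$, we can take $I=I_{H,0}$ and $E=E_{H,0}$.

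(a) Suppose that $E_{k,0}=0$ with $k\ge1$. Then $E_{k-1,0}=0$ and $|I'-I''|=1$, so $I_{k,0}=BI_{k-1,0}\pm i_k$. Here $I_{k-1,0}$ is even and $0<i_k<B$. Thus $BI_{k-1,0}$ is the unique multiple of $2B$ nearest to $I_{k,0}$, and $i_k$ is the distance to it. So $I_{k,0}$ determines both $i_k$ and $I_{k-1,0}$. Apply this for $k=H,\dots,1$.

(b) Induction gives $I_{k,1}=I_{k,0}+1$ and $E_{k,0}=E_{k,1}=0$ for all $k$.
\end{proof}

\paragraph{The MDP}
Create one ladder for each literal. If the literal's variable lies in block $k$, keep in state $(k,0)$ of that ladder only the actions whose assignment makes the literal true. From $s_0$, the MDP moves to one of $C$ clause states, chosen uniformly at random. There, an action selects a literal of the clause and moves to $(H,0)$ in that literal's ladder. Actions can be duplicated so that all states have the same number of them.

A ladder state $(k,j)$ can be visited only at time $H+2-k$. A lottery drawn at time $t-1$ is implemented by moving to a state $[t,\xi]$, where $\xi\in\{-1,0,1\}$ is its outcome and $t\le H+3$. This state pays $\gamma^{H+3-t}\xi$ and moves to an absorbing state. All other rewards are zero, so the return is exactly $\gamma^{H+3}\xi$. The MDP is rational, has rewards in $[-1,1]$, and can be built in time $\operatorname{poly}(n,C)$.

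\paragraph{Correctness}
Each state with a choice is reachable at only one time, so a policy in $\Pi_{MD}$ amounts to one action per state. Given such a policy, let $I_\nu,E_\nu$ be the integers of Lemma~\ref{lem:ladder} for the ladder selected by clause $\nu$. The outcome from $s_0$ has distribution $\Lot(x,y)$, where
\[
(2B)^{2H}(y-x^2)=\frac1C\sum_\nu E_\nu+\frac1{C^2}\sum_{\nu<\nu'}(I_\nu-I_{\nu'})^2 .
\]
The right side is a non-negative integer multiple of $C^{-2}$. Hence either $y=x^2$ or $y\ge x^2+g$.

Suppose that $y=x^2$. Then all $E_\nu$ vanish and all $I_\nu$ coincide. By Lemma~\ref{lem:ladder}(a), all selected ladders use the same actions $i_1,\dots,i_H$. The assignment given by these actions makes every selected literal true, so it satisfies the formula.

Conversely, suppose that $i_1,\dots,i_H$ describe a satisfying assignment. Select a true literal in each clause. In each selected ladder, play $i_k$ in $(k,0)$ and $i_k+1$ in $(k,1)$. These actions are available. All $I_\nu$ are then equal, and all $E_\nu$ vanish by Lemma~\ref{lem:ladder}(b). Thus $y=x^2$.

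Set $\delta=\gamma^{H+3}\beta\kappa g/240$. Lemma~\ref{lem:parabola}, the positive homogeneity of EVaR, and \eqref{eq:objective} show that
\[
\rho\opt\ge3\delta\ \text{ if the formula is satisfiable},\qquad\rho\opt\le0\ \text{ otherwise}.
\]
A number within $\delta$ of $\rho\opt$ therefore decides satisfiability. So does a $\delta$-optimal policy in $\Pi_{MD}$: it has $y=x^2$ exactly when the formula is satisfiable, and this equality can be tested in polynomial time with the recursion in Lemma~\ref{lem:ladder}.

\paragraph{Running time}
Since $4B^2\le64\cdot4^b$, we have
\[
1/\delta=O\big(C^2(4B^2/\gamma)^H\big)=O\big(C^2\,4^n(64/\gamma)^{n/b}\big).
\]
In particular, $\log(1/\delta)=O(n+\log C)$. By the choice of $b$,
\[
\delta^{-(1/2-\sigma)}=O\big(C\,2^{(1-2\sigma)n}(64/\gamma)^{n/(2b)}\big)=O\big(C\,2^{(1-\sigma)n}\big).
\]
An algorithm as in the theorem would thus decide satisfiability in time $2^{(1-\sigma)n}\operatorname{poly}(n,C)$, contradicting SETH.\qed

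\end{document}
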